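\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Nor}{\mathcal N}
\newcommand{\Ent}{\mathcal H}
\newcommand{\dist}{{\rm dist}}
\newcommand{\sym}{{\rm sym}}
\newcommand{\tr}{{\rm tr}}

\begin{document}

\title{\textbf{AltPower: Near-Optimal Private Distributed Eigenspace Estimation in Any Fixed Number of Rounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose $n$ records in $\R^d$ are split arbitrarily among $m$ machines, and an untrusted server wants their leading eigenspace. The error bound for \textsf{FedPower} (Guo et al., 2021) contains a heterogeneity term that does not vanish, and a privacy term that grows with the rank and the number of iterations. We give an $(\varepsilon,\delta)$-differentially private algorithm, \textsf{AltPower}, with neither drawback. Let $\Delta$ be the eigengap, let each message contain $O(dr)$ numbers, and let $\Delta r\sqrt m$ exceed a constant. Up to constants and logarithms, the error after $R$ rounds is
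\[
\frac{\sqrt{md}}{n\varepsilon\Delta}+\Big(\frac1{\Delta r\sqrt m}\Big)^{\lceil R/2\rceil}\Big(\frac1{\Delta\sqrt{drm}}\Big)^{\lfloor R/2\rfloor}.
\]
Thus every round gains a factor $\sqrt m$, and every second round gains a further $\sqrt{d/r}$, although the local datasets need not be similar. For each fixed $R$ and $r\Delta\gtrsim1$, we prove a lower bound for arbitrary protocols that matches this rate up to logarithmic factors.
\end{abstract}

\section{Introduction}

Organizations that hold records of the same kind often want the principal components of their pooled data but cannot pool the records. In federated learning they exchange short messages with a server instead. Each exchange is slow, so there should be few rounds. The messages can expose individuals, so they should be differentially private (DP). The organizations also serve different populations, so their data may be very different.

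Guo, Li, Chang, Wang and Zhang (2021) proposed \textsf{FedPower} for this problem. It runs $T$ noisy local power iterations on $d\times r$ matrices and averages them periodically. Let $A_i$ be the local second-moment matrices, $A$ their average, and $\Delta$ the gap after the $k$-th eigenvalue of $A$. Their main result (Theorem 7) bounds the subspace error by $I_1+I_2$, where
\[
I_1\gtrsim\frac{\sqrt{md\log(1/\delta)}}{n\varepsilon\Delta}\sqrt{rT\log(dT)},\qquad
I_2\gtrsim\frac{\max_i\|A_i-A\|_2}{\Delta}.\tag{1.1}
\]
It applies only if $I_1+I_2\lesssim(\sqrt r-\sqrt{k-1})/\sqrt d$, so in high dimension the local matrices must be almost equal. The authors ask whether this similarity requirement can be removed. One can remove it by synchronizing after every iteration, but the known guarantees then shrink the error by only a constant factor per round when $r$ and $\Delta$ are constants.

We show that a round can achieve much more, and we determine how much. For constant $k$ and $\Delta$, and messages of length nearly linear in $d$, the best possible errors after one, two, three and four rounds are, up to logarithms,
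\[
\frac1{\sqrt m},\qquad\frac1{m\sqrt d},\qquad\frac1{m^{3/2}\sqrt d},\qquad\frac1{m^2d},
\]
each plus the privacy cost $\sqrt{md}/(n\varepsilon)$. Our algorithm, \textsf{AltPower}, attains these rates under the same privacy notion and the same order of message size as \textsf{FedPower}.

Section 2 fixes the model. Section 3 gives the algorithm, its guarantees and the lower bounds. Section 4 compares them with earlier work, and Section 5 lists what remains open. The proofs are in the Appendix.

\section{Preliminaries}

\subsection{Distributed Eigenspace Estimation}
Machine $i\in[m]$ holds $M_i\in\R^{s\times d}$, where $s=n/m$ and every row has Euclidean norm at most one. Put
\[
A_i=M_i^\top M_i/s,\qquad A=\frac1m\sum_{i=1}^mA_i,
\]
so that $A_i\succeq0$ and $\tr A_i\le1$. Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $A$, let $U_k$ contain its top $k$ eigenvectors, and let $\Delta=\sigma_k-\sigma_{k+1}>0$. The error of an estimate $Z\in\R^{d\times k}$ with orthonormal columns is
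\[
\dist(Z,U_k)=\|ZZ^\top-U_kU_k^\top\|_2=\|(I-ZZ^\top)U_k\|_2 .
\]
In one \emph{round}, the server broadcasts a message and all machines reply simultaneously. The server produces $Z$ after the last round. All parties may use private coins, and also public coins that are independent of the data.

\subsection{Adversary Model and Differential Privacy}
The server is honest but curious. It sees the \emph{transcript}, which consists of the public coins and all messages. A protocol is $(\varepsilon,\delta)$-DP if its transcripts $T,T'$ on any two datasets that differ in one row satisfy $\mathbb P(T\in\mathcal S)\le\exp(\varepsilon)\mathbb P(T'\in\mathcal S)+\delta$ for all $\mathcal S$. We take $\varepsilon\le1$ and $\ell:=\log(1/\delta)\ge1$.

A mechanism is $(\beta,\rho)$-R\'enyi DP (RDP) if its outputs on such datasets have order-$\beta$ R\'enyi divergence at most $\rho$. The parameter $\rho$ adds under adaptive composition and is preserved by post-processing. Moreover, $(\beta,\rho)$-RDP implies $(\rho+\ell/(\beta-1),\delta)$-DP (Mironov, 2017).

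\subsection{Notation}
We write $\sym(G)=(G+G^\top)/2$. The map ${\rm vec}$ stacks a $d\times d$ matrix into a vector, and ${\rm mat}$ is its inverse. The symbol $\Nor(0,\nu^2)^{p\times q}$ denotes a fresh matrix with independent $\Nor(0,\nu^2)$ entries. The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript $R$ permits dependence on $R$ only. For a message rank $r$ with $k\le r\le d$, define
\[
\kappa_1=\frac1{\Delta r\sqrt m},\qquad\kappa_2=\frac1{\Delta\sqrt{drm}}=\kappa_1\sqrt{r/d}.
\]

\section{Round-Optimal Private Eigenspace Estimation}

The first round gives the server two models of $A$. Ignoring privacy noise, both have spectral error of order $1/(r\sqrt m)$, but their errors have different shapes. The error of the first model, $H$, is essentially a matrix of independent Gaussians. The error of the second model, $S$, has Frobenius norm only of order $1/\sqrt{rm}$.

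Odd rounds use $H$. They reduce the error by $\kappa_1$ and leave it pointing in a random direction. On a random unit vector, $A-S$ has size about $\|A-S\|_F/\sqrt d$. The next round therefore uses $S$ and gains $\kappa_2$.

\subsection{The Alternating Power Method}
Fix a large absolute constant $C_0$, and set
\[
\nu=\frac{6\sqrt{\ell+\ell^2/r}}{s\varepsilon},\quad\alpha=\nu\sqrt{\frac dm},\quad h=\frac1{r\sqrt m}+\alpha,\quad\tau=\nu\sqrt r,\quad L=1+\lceil\log d\rceil .
\]
Let $V$ contain the top $k$ eigenvectors of the symmetric model $S$. Given $X\in\R^{d\times k}$ with $V^\top X=I$ and an approximation $Y$ of $AX$, define
\[
\textsf{Step}(X,Y)=X+E,\quad\text{where}\quad K=V^\top Y,\quad V^\top E=0,\quad EK-SE=Y-XK.\tag{3.1}
\]
If this linear system has no unique solution, take $E=0$. Without the term $SE$, (3.1) would be the power step $YK^{-1}$. Algorithm 1 gives the full procedure.

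\begin{algorithm}[htb]
\small
\caption{AltPower}
\begin{algorithmic}[1]
\STATE \textbf{Round 1.} Machine $i$ draws and keeps $\tilde A_i=A_i+\sym(\Nor(0,\nu^2)^{d\times d})$. It sends:
\STATE \quad a best rank-$r$ approximation $B_i$ of $\tilde A_i$, in factored form;
\STATE \quad $y_i=\Omega_i{\rm vec}(A_i-B_i)+\Nor(0,\nu^2)^{dr\times1}$, where $\Omega_i=\Nor(0,\frac1{dr})^{dr\times d^2}$ is public;
\STATE \quad $y_i'$, obtained by repeating line 3 with a fresh $\Omega_i'$ and fresh noise;
\STATE \quad $W_i\in\R^{d\times r}$, with independent $\Nor(0,A_i+\tau I)$ columns.
\STATE The server sets $\omega^2=\sum_i\|y_i\|_2^2/(m^2dr)$ and $H=\frac1m\sum_i\big(B_i+{\rm mat}(\Omega_i^\top y_i)\big)+\Nor(0,\omega^2)^{d\times d}$. It builds $H'$ from the pairs $(\Omega_i',y_i')$ in the same way.
\STATE It sets $S_0=\frac1{mr}\sum_iW_iW_i^\top-\tau I$, and lets $S$ be the Frobenius projection of $S_0$ onto the symmetric matrices within spectral distance $C_0h$ of $\sym(H')$.
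\STATE Starting from $X=V$, it repeats $X\leftarrow\textsf{Step}(X,HX)$ $L$ times to get $X_1$.
\FOR{\textbf{round} $t=2,\dots,R$}
\STATE The server broadcasts $X_{t-1}$ and machine $i$ returns $\tilde A_iX_{t-1}$. Let $Y_t$ be the average reply.
\STATE If $t$ is even, $X_t=\textsf{Step}(X_{t-1},Y_t)$.
\STATE If $t$ is odd, start from $X=X_{t-1}$ and repeat $X\leftarrow\textsf{Step}(X,Y_t+H(X-X_{t-1}))$ $L$ times to get $X_t$.
\ENDFOR
\STATE \textbf{Output:} an orthonormal basis $Z_R$ of the range of $X_R$.
\end{algorithmic}
\end{algorithm}

The first reply contains $O(dr)$ numbers, and every later message contains $dk$. Line 7 amounts to clipping the eigenvalues of $S_0-\sym(H')$ to $[-C_0h,C_0h]$. We do not symmetrize $H$, because the analysis needs its noise to have independent rows.

\begin{thm}\label{thm:dp}
Algorithm 1 is $(\varepsilon,\delta)$-DP for every $R$.
\end{thm}

The next theorem is our replacement for (1.1).

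\begin{thm}\label{thm:main}
Let $k\le r\le d$, $R\ge1$ and $\lambda=1+\sqrt{kRL/r}$. For every dataset with $\kappa_1\le c$, with probability at least $0.99$,
\[
\dist(Z_R,U_k)\le C\,\frac{\sqrt{md\,\ell\,(1+\ell/r)}}{n\varepsilon\Delta}+(C\kappa_1)^{\lceil R/2\rceil}(C\lambda\kappa_2)^{\lfloor R/2\rfloor}.\tag{3.2}
\]
The bound also holds with $\min\{\kappa_1,\lambda\kappa_2\}$ in place of $\lambda\kappa_2$.
\end{thm}

The privacy term does not depend on $R$. For $r\ge\ell$ it is smaller than $I_1$ by a factor of order $\sqrt{rT\log(dT)}$. The term $I_2$ is replaced by one that tends to zero and involves neither $\sigma_1$ nor the heterogeneity. There is also no need for the error to be below $\sqrt{r/d}$ before the theorem applies.

\subsection{Lower Bounds}
Here $\Delta$ is a given number. We say that a protocol \emph{has error $\epsilon$} if, on every dataset with $\sigma_k-\sigma_{k+1}\ge\Delta$, it achieves $\dist(Z,U_k)\le\epsilon$ with probability at least $2/3$. Computation, the form of the replies and the length of the broadcasts are unrestricted.

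\begin{thm}\label{thm:lower}
Let $k\le d/2$ and $k\Delta\le1/4$.
\begin{itemize}
\item[(a)] Suppose $d\ge4(R+1)$, $2R\le m\le\exp(d)$ and $k\le r\le\min\{d,s/2\}$. If an $R$-round protocol, private or not, has replies of $dr$ bits and error $\epsilon$, then
\[
\epsilon\ge c_R\min\{1,r\Delta\}^R\,\kappa_1^{\lceil R/2\rceil}\kappa_2^{\lfloor R/2\rfloor}.
\]
\item[(b)] Suppose $d\ge C$, $s\Delta\ge C$ and $\delta\le\varepsilon^2/d$. If an $(\varepsilon,\delta)$-DP protocol, with any number of rounds and any message length, has error $\epsilon$, then
\[
\epsilon\ge c\min\Big\{1,\frac{\sqrt{md}}{n\varepsilon\Delta}\Big\}.
\]
\end{itemize}
\end{thm}

\begin{cor}\label{cor}
Fix $R$. Assume all the conditions of Theorem \ref{thm:lower}, and $r\Delta\ge C\log(nd)$. Up to factors polynomial in $\log(nd/\delta)$, the least error of an $(\varepsilon,\delta)$-DP protocol with $R$ rounds and $dr$-bit messages is
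\[
\min\Big\{1,\frac{\sqrt{md}}{n\varepsilon\Delta}\Big\}+\kappa_1^{\lceil R/2\rceil}\kappa_2^{\lfloor R/2\rfloor}.
\]
\end{cor}

For example, take constant $k$ and $\Delta$ and nearly linear messages, and ignore logarithms. One round reaches the optimal private error if and only if $s\varepsilon\lesssim\sqrt d$. Two rounds reach it if and only if $s\varepsilon\lesssim d\sqrt m$.

\subsection{Discussion}

\paragraph{Spectral decay.}
Let $\psi_i^2=\sum_j\min\{\sigma_j(A_i),\sigma_{r+1}(A_i)\}^2$, with $\sigma_{d+1}=0$. The trace bound gives $\psi_i^2\le\sigma_{r+1}(A_i)\le1/r$. Suppose a better bound $\frac1m\sum_i\psi_i^2\le\psi^2\le1/r$ is known. Then we may set $h=\psi/\sqrt{rm}+\alpha$, and Theorem \ref{thm:main} holds with $\kappa_1=\psi/(\Delta\sqrt{rm})$ and $\kappa_2$ unchanged. Indeed, (A.2) remains true, and the rest of the proof is the same. If $\sigma_{r+1}(A_i)=O(1/d)$, the hypothesis weakens to $\Delta\sqrt{drm}\ge C$.

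\paragraph{Small gaps.}
If $\kappa_1>c$, put $b=\lceil\kappa_1/c\rceil$, run Algorithm 1 with rank $br$, and spread the first reply over $b$ rounds. If $br>d$, send $\tilde A_i$ itself. Given a lower bound on its gap, every dataset is therefore covered at the price of $b-1$ extra rounds.

\paragraph{Computation.}
The dense public matrices $\Omega_i,\Omega_i'$ cost $O(d^3r)$ operations per machine, once. This is more than an iteration of \textsf{FedPower}, and we have not tried to reduce it.

\section{Related Works and Contributions}

Power-type methods need no similarity between machines. Hardt and Price (2014) analyzed the noisy power method, and Nicolas et al.\ (2024) and Koskela et al.\ (2026) gave private federated versions based on secure aggregation. Block Krylov iteration (Musco and Musco, 2015) and the accelerated noisy power method (Agui\'e et al., 2026) reach error $\epsilon$ in $O(\sqrt{\sigma_k/\Delta}\log(d/\epsilon))$ iterations. These round counts do not improve as $m$ or $d$ grows.

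One-shot averaging (Fan et al., 2019; Charisopoulos et al., 2021) and local preconditioning (Garber et al., 2017) use fewer rounds but rely on similar local data. Li et al.\ (2024) found private minimax rates when all machines sample one spiked Gaussian model. For arbitrary data, the privacy term in (3.2) can be attained by sending the whole perturbed matrix of Dwork et al.\ (2014), which takes order $d^2$ numbers.

The closest result for arbitrary data and short messages is the non-private covariance sketch of Huang et al.\ (2021). With the Davis--Kahan theorem, it gives error $\kappa_1$ up to logarithms. The value of our one-round term is therefore not new. Using that sketch as a preconditioner suggests the rate $\kappa_1^R$, which (3.2) improves by about $(d/r)^{\lfloor R/2\rfloor/2}$. Boutsidis et al.\ (2016) optimize total communication for a different, Frobenius-residual objective.

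Several ingredients are borrowed. Line 3 is private mean estimation by random projection, as in Asi et al.\ (2023). Line 5 is the mechanism of Blocki et al.\ (2012) and Sheffet (2019). Equation (3.1) is a correction in the style of Davidson (1975), and Shepard et al.\ (2001) also mix exact products with those of an approximate matrix. We condition on adaptive Gaussian products as in Bolthausen (2014).

The chain in Theorem \ref{thm:lower}(a) is modeled on pointer chasing (Nisan and Wigderson, 1993) and on Arjevani and Shamir (2015). Langberg et al.\ (2019) used a min-entropy induction for chains of matrix--vector products over $\mathbb F_2$. Part (b) adapts the Fisher information method of Cai et al.\ (2024) and Li et al.\ (2024), with the log-Sobolev step of Aras et al.\ (2019).

\paragraph{Our Contributions.}
\begin{itemize}
\item We remove the heterogeneity term from the guarantee of Guo et al.\ (2021), and make the privacy term optimal up to its dependence on $\delta$.
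\item We show that alternating two models of $A$ gains a dimension factor in every second round. To our knowledge this rate is new for each $R\ge2$, even without privacy.
\item We prove that no protocol improves on this rate by more than logarithmic factors, for fixed $R$ and $r\Delta\gtrsim1$.
\end{itemize}

\section{Conclusion and Discussion}
Corollary \ref{cor} determines how accuracy depends on rounds, message length and privacy for worst-case data. It leaves several questions open. When $r\Delta\ll1$, the bounds agree in $m$ and $d$ but differ by $(r\Delta)^R$. Our constant $c_R$ decays quickly, so we claim optimality only for fixed $R$. The hard instances are heterogeneous, and better rates may be possible for nearly identical machines. Finally, we treat only full participation and a constant failure probability.

\section*{Appendix}
Part A proves the upper bounds and Part B the lower bounds. Part C proves two entropy lemmas, and Part D states the standard facts that we use.

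\subsection*{A. Upper bounds}

\subsubsection*{Proof of Theorem \ref{thm:dp}}

\paragraph{First step: Sensitivity.}
Replace one row of machine $i$, which changes $A_i$ to $A_i'$. The difference has rank at most two, spectral norm at most $1/s$, and Frobenius norm at most $\sqrt2/s$. The transcript can be generated from $(\tilde A_i,\Omega_i,y_i,\Omega_i',y_i',W_i)$ with no further access to $M_i$, so it suffices to analyze this tuple.

Put $\xi=1/(s\nu)$ and $\beta=1+2\ell/\varepsilon\le3\ell/\varepsilon$. The choice of $\nu$ gives
\[
\beta\xi\le\sqrt r/2,\qquad6\beta\xi^2\le\varepsilon/2 .
\]

\paragraph{Second step: The individual releases.}
The order-$\beta$ divergence between $\Nor(x,\nu^2I)$ and $\Nor(x',\nu^2I)$ is $\beta\|x-x'\|_2^2/(2\nu^2)$. Hence $\tilde A_i$ is $(\beta,\beta\xi^2)$-RDP.

Given $\tilde A_i$, the matrix $B_i$ is fixed. The divergence $\rho$ for the pair $(\Omega_i,y_i)$ then satisfies
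\[
\exp((\beta-1)\rho)=\E\exp\Big(\frac{\beta(\beta-1)\|\Omega_i{\rm vec}(A_i-A_i')\|_2^2}{2\nu^2}\Big)\le\Big(1-\frac{2\beta(\beta-1)\xi^2}{dr}\Big)^{-dr/2}.
\]
The last fraction is at most $1/2$, so $\rho\le2\beta\xi^2$. The same holds for $(\Omega_i',y_i')$.

For $W_i$, whiten by $A_i'+\tau I$. The two covariances then differ in at most two eigendirections, with variances $1+x$ and $1$, where $|x|\le1/(s\tau)=\xi/\sqrt r\le1/(2\beta)$. Each such direction of each column contributes
\[
-\frac{(\beta-1)\log(1+x)+\log(1-(\beta-1)x)}{2(\beta-1)}\le\frac{\beta x^2}2,
\]
because $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Thus $W_i$ is $(\beta,\beta\xi^2)$-RDP.

\paragraph{Third step: Composition.}
The total is $6\beta\xi^2\le\varepsilon/2$, and $\ell/(\beta-1)=\varepsilon/2$. \hfill$\blacksquare$

\subsubsection*{Proof of Theorem \ref{thm:main}}
The first term of (3.2) is a constant multiple of $\alpha/\Delta$. We may assume $\alpha\le c\Delta$, since otherwise the claim is trivial. Then $h\le2c\Delta$. Write $\tilde A=\frac1m\sum_i\tilde A_i$ and $F=A-S$.

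\paragraph{First step: The two models.}
Let $D_i=A_i-B_i$, and let $[A_i]_r$ be the rank-$r$ truncation of $A_i$. Weyl's inequality gives
\[
\|B_i-[A_i]_r\|_2\le2\sigma_{r+1}(A_i)+2\|\tilde A_i-A_i\|_2,
\]
and this difference has rank at most $2r$. With $\psi_i^2=r\sigma_{r+1}(A_i)^2+\|A_i-[A_i]_r\|_F^2\le1/r$ as in Section 3.3, Lemma \ref{lem:aux}(i) yields
\[
\E\|D_i\|_F^2\le C(\psi_i^2+rd\nu^2).\tag{A.1}
\]

Write ${\rm vec}(D_i)=\|D_i\|_Fv_i$ with $v_i$ a unit vector, and put $g_i=\Omega_iv_i$. Let $\mathcal F$ be generated by $H'$ and all the $\tilde A_i,W_i,g_i,y_i$. Then $S$, $V$ and $\omega$ are $\mathcal F$-measurable. Splitting $\Omega_i^\top y_i$ along $v_i$ and its orthogonal complement gives
\[
H=A+J+G,\qquad J=\frac1m\sum_i\big(\langle g_i,y_i\rangle-\|D_i\|_F\big){\rm mat}(v_i),
\]
where $G$ collects the orthogonal parts and the server's noise. Given the $\tilde A_i$, the coefficients in $J$ are independent and centered, with variances $2\|D_i\|_F^2/(dr)+\nu^2$. Therefore
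\[
\tfrac12\E\|J\|_F^2\le\E\omega^2=\frac1{m^2}\sum_i\Big(\frac{\E\|D_i\|_F^2}{dr}+\nu^2\Big)\le\frac{Ch^2}d.\tag{A.2}
\]

Given $\tilde A_i$, the matrix $\Omega_i(I-v_iv_i^\top)$ is independent of $(g_i,y_i)$. So, given $\mathcal F$, the vector ${\rm vec}(G)$ is centered Gaussian with covariance $2\omega^2(I-\Sigma)$, where
\[
\Sigma=\frac{\sum_i\|y_i\|_2^2v_iv_i^\top}{2\sum_i\|y_i\|_2^2}\succeq0,\qquad\tr\Sigma=\frac12 .
\]
Since $\det(I-\Sigma)\ge1-\tr\Sigma$, it follows that
\[
\text{given $\mathcal F$, the density of $G$ is at most $\sqrt2$ times that of }\Nor(0,2\omega^2)^{d\times d}.\tag{A.3}
\]
In particular $\E\|H-A\|_2\le Ch$, and the same holds for $H'$.

Next, $\E S_0=A$. If $x$ is centered Gaussian with covariance $\Lambda$, then $\E\|xx^\top-\Lambda\|_F^2\le2(\tr\Lambda)^2$. Hence $\E\|S_0-A\|_F^2\le2(1+\tau d)^2/(mr)$. When $\|H'-A\|_2\le C_0h$, the convex set in line 7 contains $A$. In that case $\|F\|_F\le\|S_0-A\|_F$ and $\|F\|_2\le2C_0h$.

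Finally, $\E\|\tilde A-A\|_2\le2\alpha$. Take $C_0$ and then $C_1$ large, and put $a=C_1\alpha$ and $f=C_1h$. By Markov's inequality, with probability at least $0.995$,
\[
\begin{gathered}
\|\tilde A-A\|_2\le a,\qquad\|H-A\|_2\le f,\qquad\|F\|_2\le f,\\
\max\{\omega,\|J\|_2\}\le f/\sqrt d,\qquad\|F\|_F\le C_1\big(1/\sqrt{rm}+\alpha\sqrt d\big).
\end{gathered}\tag{A.4}
\]
We work on this event, and choose $c$ so that $\kappa:=f/\Delta\le1/100$.

\paragraph{Second step: An exact identity for one step.}
Let $X_*=U_k(V^\top U_k)^{-1}$. Then $\|X_*-V\|_2$ is the tangent of the largest angle between the two subspaces, which is at most $2\kappa$ by Lemma \ref{lem:aux}(ii). The matrix $\Pi=I-X_*V^\top$ satisfies
\[
\|\Pi\|_2\le2,\qquad V^\top\Pi=0,\qquad\Pi AX_*=0 .
\]

Consider a call $\textsf{Step}(X,Y)$. Write $e=X-X_*$ and $Y=AX+N$, and suppose that
\[
\|e\|_2\le1/2,\qquad\|N\|_2\le4f.\tag{A.5}
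\]
Since $V^\top e=0$, we have $\Pi Se=Se$. Thus
\[
Y-XK=\Pi Y-eK=Se-eK+\Pi(Fe+N),
\]
and (3.1) says that the new error $e^+=e+E$ solves $e^+K-Se^+=\Pi(Fe+N)$.

Let $\mu$ be the $(k+1)$-th eigenvalue of $S$. From $K=V^\top SV+V^\top(FX+N)$ and $\|X\|_2\le2$ we get
\[
\sym(K)-\mu I\succeq(\Delta-8f)I\succeq(\Delta/2)I .
\]
On the orthogonal complement of $V$ we have $S\preceq\mu I$. So the equation has the unique solution
\[
e^+=\int_0^\infty P_u(Fe+N)\exp(-u(K-\mu I))\,du,\qquad P_u=\exp(u(S-\mu I))\Pi.\tag{A.6}
\]
Here $P_u$ is $\mathcal F$-measurable, $\|P_u\|_2\le2$, and the right factor has norm at most $\exp(-u\Delta/2)$. In particular,
\[
\|e^+\|_2\le\frac4\Delta\big(\|Fe\|_2+\|N\|_2\big).\tag{A.7}
\]

Set $X_0=0$. Every call in round $t\ge1$ has
\[
N=(\tilde A-A)X_{t-1}+(J+G)(X-X_{t-1}),\tag{A.8}
\]
where the second term vanishes in even rounds. Suppose all iterates so far, beginning with $V$, are within $1/2$ of $X_*$. Then $\|N\|_2\le2a+2f\le4f$, and (A.7) gives $\|e^+\|_2\le18\kappa<1/2$. By induction, (A.5) holds at every call.

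\paragraph{Third step: Odd rounds.}
Let $\epsilon_t=\|X_t-X_*\|_2$. Then $\epsilon_0\ge1$, and $\epsilon_t\le2$ for all $t$. Fix an odd $t$ and put $b=\epsilon_{t-1}+16a/\Delta$.

The inner loop starts with $\|e\|_2\le b$. Whenever this bound holds, $\|X-X_{t-1}\|_2\le2b$, and (A.7) and (A.8) give $\|e^+\|_2\le12\kappa b+8a/\Delta\le b$. So it holds throughout the loop, and
\[
\epsilon_t\le12\kappa\epsilon_{t-1}+10a/\Delta.\tag{A.9}
\]

\paragraph{Fourth step: Even rounds.}
We show that $F$ is much smaller on $X_t-X_*$, for odd $t$, than its spectral norm suggests.

Given $\mathcal F$, the algorithm uses $G$ only by multiplying it with at most $kRL$ vectors, namely the columns of the matrices $X-X_{t-1}$. Each vector is determined by the earlier products. Apply Gram--Schmidt to them in order, and pad by a fixed rule to get $Q\in\R^{d\times p}$ with $p=\min\{d,kRL\}$ orthonormal columns.

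Suppose for a moment that $G$ has law $\Nor(0,2\omega^2)^{d\times d}$. By induction on $j$, given its products with the first $j$ columns of $Q$, its restriction to their orthogonal complement still has independent $\Nor(0,2\omega^2)$ entries. Hence $GQ$ has law $\Nor(0,2\omega^2)^{d\times p}$.

Return to the true law of $G$, and define
\[
\Psi=\int_0^\infty\exp(-u\Delta/2)\,\|FP_uGQ\|_2\,du,\qquad\phi=\frac{\|F\|_F+\sqrt p\,f}{\sqrt d}.
\]
On the $\mathcal F$-measurable event $\{\|F\|_2\le f,\ \omega\le f/\sqrt d\}$, (A.3) and Lemma \ref{lem:aux}(i) give $\E[\Psi\mid\mathcal F]\le8\kappa\phi$. So with probability at least $0.99$, both (A.4) and $\Psi\le1600\kappa\phi$ hold.

Now multiply (A.6) by $F$, and use (A.8) and $G(X-X_{t-1})=GQ\,Q^\top(X-X_{t-1})$. Every call in the odd round $t$ satisfies
\[
\|Fe^+\|_2\le4\kappa\big(\|Fe\|_2+2a+2bf/\sqrt d\big)+2b\Psi .
\]
Initially $\|Fe\|_2\le fb$, and $(4\kappa)^L\le4\kappa/\sqrt d$. After $L$ calls we therefore have
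\[
\|F(X_t-X_*)\|_2\le\big(20\kappa f/\sqrt d+4\Psi\big)b+a\le C\kappa\phi b+a .
\]
Apply (A.7) to the single call of round $t+1$, where $\|N\|_2\le2a$. Since $\phi\le2f$, this gives
\[
\epsilon_{t+1}\le C\kappa\,\frac\phi\Delta\,\epsilon_{t-1}+\frac{C\alpha}\Delta.\tag{A.10}
\]

\paragraph{Fifth step: Convergence.}
Put $\bar\kappa=\min\{\kappa_1,\lambda\kappa_2\}$. We have $\kappa=C_1(\kappa_1+\alpha/\Delta)$. From (A.4), $\sqrt{p/d}\,\kappa_1\le\sqrt{p/r}\,\kappa_2$ and $\phi\le2f$, we also have $\phi/\Delta\le C(\bar\kappa+\alpha/\Delta)$. Since $\epsilon_{t-1}\le2$, (A.9) and (A.10) become
\[
\epsilon_t\le C\kappa_1\epsilon_{t-1}+C\alpha/\Delta,\qquad\epsilon_{t+1}\le C\kappa_1\bar\kappa\,\epsilon_{t-1}+C\alpha/\Delta\qquad(t\text{ odd}).
\]
For small $c$, both coefficients are at most $1/2$. Iterating gives
\[
\epsilon_R\le C\alpha/\Delta+(C\kappa_1)^{\lceil R/2\rceil}(C\bar\kappa)^{\lfloor R/2\rfloor}.
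\]
Finally, $(I-Z_RZ_R^\top)U_k=(I-Z_RZ_R^\top)(X_*-X_R)V^\top U_k$, so $\dist(Z_R,U_k)\le\epsilon_R$. \hfill$\blacksquare$

\subsubsection*{Proof of Corollary \ref{cor}}
The lower bound is Theorem \ref{thm:lower}. For the upper bound, we check that $O(\log(nd))$ bits per number suffice. We may assume $\alpha\le1$, so $1/n\le\nu\le\sqrt n$.

Round every transmitted number to a multiple of $(nd)^{-C}$. Each machine rounds the factors of $B_i$ before it forms $A_i-B_i$. Then $B_i$ is still a function of $\tilde A_i$, and all other rounding is post-processing, so Theorem \ref{thm:dp} still holds.

The rounded $y_i$ is a function of the exact $y_i$, so (A.3) remains exact. For large $C$, rounding changes $D_i$, $J$, $\omega$ and $S_0$ by at most $\alpha/\sqrt d$ in root-mean-square Frobenius norm. Thus (A.4) holds with larger constants. In later rounds, rounding adds a matrix of norm at most $\alpha$ to the first term of (A.8), which we absorb into $a$. The iterates still depend on $G$ only through products.

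By Markov's inequality and (A.5), clipping all numbers at $\pm(nd)^C$ costs at most $0.01$ in success probability, and it does not affect privacy. Now run Algorithm 1 with rank $r'=\lfloor r/(C'\log(nd))\rfloor$, where $C'$ is chosen so that messages fit in $dr$ bits. The assumption on $r\Delta$ ensures $r'\ge k$ and the hypothesis of Theorem \ref{thm:main}. \hfill$\blacksquare$

\subsection*{B. Lower bounds}
We write $\Ent$ for differential entropy. We use the usual rectangle property: if the parties have independent inputs, they remain independent given the transcript. This holds because the likelihood of a transcript is a product with one factor per party. It also holds when only some replies of the last round are included.

\subsubsection*{Proof of Theorem \ref{thm:lower}(a)}
We build data for which one block of an eigenvector is close to a product of $R$ Gaussian matrices and a Gaussian vector. We then show that this product retains high entropy after $R$ rounds. The constant $\gamma=\gamma(R)>0$ is small and is chosen last. Constants in $O_R(\cdot)$ do not depend on $\gamma$, and the notation refers to the spectral norm.

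\paragraph{First step: The instance.}
Let $d_1=2\lfloor d/(4R+4)\rfloor$ and $d_0=\min\{2r,d_1\}$. Put $d_j=d_0$ for even $j$ and $d_j=d_1$ for odd $j$. These numbers are even, and
\[
d_1\ge\frac d{4R+4},\qquad d_0\ge\frac r{4R+4},\qquad\frac rd\le\frac{d_0}{d_1}\le1 .
\]
Choose disjoint sets of coordinates, called layers $0,\dots,R$, of sizes $d_0,\dots,d_R$. Let $P$ be the projection onto $k-1$ further coordinates.

Form groups $1,\dots,R$ of $g=\lfloor m/(2R)\rfloor$ machines each. The other $m_0\ge m/2$ machines form group $0$, which we treat as one party. Its input is a standard Gaussian vector $z_0$ in layer $0$. With $x=z_0/\|z_0\|_2$, each of its machines has $A_i=(2\Delta m/m_0)(xx^\top+P)$.

A machine $i$ in group $j\ge1$ has an independent input $\Xi_i=\Nor(0,1)^{d_1\times d_0}$. Of the layers $j-1$ and $j$, one is even and one is odd. Let $\Phi_i\in\R^{d\times d_0}$ equal $I$ on the even one, $\Xi_i/\sqrt{d_1}$ on the odd one, and zero elsewhere. Set
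\[
A_i=w\Phi_i\Phi_i^\top,\qquad w=\gamma\min\{\Delta,1/r\}.
\]
Then $A=2\Delta(xx^\top+P)+N$, where $N\succeq0$ is block tridiagonal and
\[
N_{j,j-1}=\beta G_j/\sqrt{d_1},\qquad\beta=w\sqrt g/m .
\]
Here $G_j\in\R^{d_j\times d_{j-1}}$ is $g^{-1/2}\sum_{i\in\text{group }j}\Xi_i$ for odd $j$, and the transpose of that sum for even $j$. The $G_j$ are independent standard Gaussian matrices.

Since $m\le\exp(d)$, a chi-square tail bound gives $\max_i\|\Xi_i\|_F^2\le C_Rd_0d_1$ with probability at least $0.99$. For small $\gamma$, every $A_i$ then has trace at most one. Its rank is at most $s$, so it comes from valid rows by Lemma \ref{lem:aux}(iii). A machine whose trace exceeds one runs the protocol on zero data.

Lemma \ref{lem:aux}(i), applied to the concatenated $\Xi_i$ of each group, gives $\E\|N\|_2\le CwRg/m\le Cw$. Hence $\|N\|_2\le C\gamma\Delta\le\Delta$ with probability at least $0.99$. On this event the gap of $A$ is at least $\Delta$, and $U_kU_k^\top=P+uu^\top$. The unit eigenvector $u$ and its eigenvalue $\zeta$ satisfy
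\[
\|u-x\|_2\le C\gamma,\qquad2\Delta\le\zeta\le2\Delta(1+C\gamma).
\]

\paragraph{Second step: The last block of the eigenvector.}
Let $u_j$ be the part of $u$ in layer $j$, and let $N_{\ge j}$ be the principal submatrix on layers $j,\dots,R$. For $j\ge1$, the rows of $Au=\zeta u$ in those layers give
\[
u_j=\frac\beta{\zeta\sqrt{d_1}}\Theta_jG_ju_{j-1},\qquad\Theta_j=\big[(I-N_{\ge j}/\zeta)^{-1}\big]_{jj}=I+O(\gamma).\tag{B.1}
\]
We claim that, outside a further event of probability $0.05$, we have $\|z_0\|_2\le10\sqrt{d_0}$, every $G_j$ is $O_R(\sqrt{d_1})$, and for all odd $j<R$,
\[
G_{j+1}G_j=O_R\big(\sqrt{d_0d_1}\big),\qquad G_{j+1}\Theta_jG_j=G_{j+1}G_j+O_R\big(\gamma\sqrt{d_0d_1}\big).\tag{B.2}
\]
All but the last estimate follow from Lemma \ref{lem:aux}(i) and Markov's inequality.

For the last one, note that group $j$ enters $N_{\ge j}$ only through the $(j,j)$ block. Its contribution is $w/(md_1)$ times
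\[
\sum_i\Xi_i\Xi_i^\top=G_jG_j^\top+\sum_i(\Xi_i-G_j/\sqrt g)(\Xi_i-G_j/\sqrt g)^\top,
\]
and the last sum is independent of $G_j$. Let $N^0$ be $N_{\ge j}$ with the $G_jG_j^\top$ term removed. Then $0\preceq N^0\preceq N_{\ge j}$, and $(N^0,G_{j+1})$ is independent of $G_j$. With $\Theta^0=[(I-N^0/\zeta)^{-1}]_{jj}$, the resolvent identity gives
\[
\Theta_jG_j=\Theta^0G_j\Big(I+\frac w{md_1\zeta}G_j^\top\Theta_jG_j\Big)=\Theta^0G_j(I+O(\gamma)),
\]
because $w\|G_j\|_2^2/(md_1)\le\|N\|_2$. Since $\zeta\ge2\Delta$,
\[
\|G_{j+1}(\Theta^0-I)G_j\|_2\le\sum_{l\ge1}(2\Delta)^{-l}\big\|G_{j+1}[(N^0)^l]_{jj}G_j\big\|_2 .
\]
Condition on $(N^0,G_{j+1})$ with $\|N^0\|_2\le C\gamma\Delta$. As $G_{j+1}$ has $d_0$ rows and $G_j$ has $d_0$ columns, Lemma \ref{lem:aux}(i) bounds the mean of the right side by $2\sqrt{d_0}\|G_{j+1}\|_2\sum_{l\ge1}(C\gamma)^l$. Markov's inequality now proves (B.2).

Define
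\[
z_j=G_jz_{j-1}/\sqrt{d_{j-1}},\qquad\varrho=\Big(\frac\beta{2\Delta}\Big)^R\Big(\frac{d_0}{d_1}\Big)^{\lfloor R/2\rfloor/2},
\]
so that $\E\|z_j\|_2^2=d_j$. Multiply out (B.1), and group the factors in pairs as in (B.2). If $R$ is odd, $G_R$ is left unpaired. We conclude that, with probability at least $0.9$, the instance is valid, $\|z_0\|_2\le10\sqrt{d_0}$, and
\[
(U_kU_k^\top x)_R=\langle u,x\rangle u_R=\varrho\Big(\frac{\sqrt{d_0}}{\|z_0\|_2}\cdot\frac{z_R}{\sqrt{d_R}}+O_R(\gamma)\Big).\tag{B.3}
\]

\paragraph{Third step: Entropy after $j$ rounds.}
Fix all coins of the protocol, and let $T_j$ consist of the replies in rounds $1,\dots,j$. We show by induction that
\[
\Ent(z_j\mid T_j)\ge\Ent(z_j\mid T_j,z_0)\ge-C_Rd_j\qquad(1\le j\le R),\tag{B.4}
\]
starting from $\Ent(z_0\mid T_0)=\Ent(z_0)\ge0$.

Let $T'$ consist of $T_{j-1}$ and the round-$j$ replies of group $j$. Let $\mathcal O$ denote the inputs outside group $j$. Then $\mathcal O$ determines $z_0$ and $z_{j-1}$, and $(T',\mathcal O)$ determines $T_j$. By the rectangle property, the inputs of group $j$ are independent of $\mathcal O$ given $T_{j-1}$, and also given $T'$. Hence
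\[
\Ent(z_{j-1}\mid T')=\Ent(z_{j-1}\mid T_{j-1}),\qquad\Ent(z_j\mid T_j,z_0)\ge\Ent(z_j\mid T',\mathcal O)=\Ent(z_j\mid T',z_{j-1}).
\]

Consider a machine $i$ in group $j$. Given all other inputs, $T'$ is determined by the at most $Rdr$ bits that this machine sends. Since the inputs are independent,
\[
\Ent(\Xi_i\mid T')\ge\Ent(\Xi_i)-Rdr\ge-C_Rd_0d_1 .
\]
The $\Xi_i$ are independent given $T'$, so Lemma \ref{lem:aux}(iv) gives $\Ent(G_j\mid T')\ge-C_Rd_0d_1$. Lemma \ref{lem:product}, applied to $G_j$ and $z_{j-1}$, completes the induction. The constants do not depend on $\gamma$ or on the protocol.

\paragraph{Fourth step: Conclusion.}
Suppose a protocol has error $\gamma\varrho$. For some choice of its coins, it succeeds and the event of (B.3) holds with probability at least $0.6$. The vector
\[
\hat z=\frac{\|z_0\|_2\sqrt{d_R}}{\varrho\sqrt{d_0}}\,(ZZ^\top x)_R
\]
is a function of $(T_R,z_0)$, and on that event $\|\hat z-z_R\|_2\le C_R\gamma\sqrt{d_R}$. For small $\gamma$ this contradicts (B.4) and Lemma \ref{lem:fano}.

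So the error exceeds $\gamma\varrho$. The theorem follows from $\beta/\Delta\ge c_R\gamma\min\{1,r\Delta\}\kappa_1$ and $\kappa_1\sqrt{d_0/d_1}\ge\kappa_2$. \hfill$\blacksquare$

\subsubsection*{Proof of Theorem \ref{thm:lower}(b)}

\paragraph{First step: The instance.}
Let $\gamma$ be a small absolute constant, and put
\[
q=d-k,\qquad x=\min\Big\{\frac{\sqrt{q/m}}\varepsilon,\frac{\gamma^2s\Delta}2\Big\},\qquad t=\lceil x/\gamma\rceil,\qquad\sigma=x/t\le\gamma .
\]
Note that $mt\sigma^2\ge\min\{mx^2,\gamma mx/2\}$. If $d$ and $s\Delta$ are large in terms of $\gamma$, then $mt\sigma^2\ge\gamma^{-2}$ and $t\le\gamma s\Delta$.

Draw $\vartheta\sim\Nor(0,\sigma^2I_q)$. Given $\vartheta$, draw independent vectors $z_{ij}\in\{\pm1\}^q$ for $i\in[m]$ and $j\in[t]$, with independent coordinates and mean $\mu=\tanh\vartheta$. Place them in the last $q$ coordinates, and let $\bar z$ be their average. Machine $i$ holds the $t$ rows $(e_k+z_{ij}/\sqrt q)/\sqrt2$, and $\lceil2s\Delta\rceil$ copies of each basis vector $e_1,\dots,e_k$. This uses at most $4ks\Delta\le s$ rows. Its other rows are zero.

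With $\zeta_0=\lceil2s\Delta\rceil/s$, we have $A=\zeta_0\sum_{l\le k}e_le_l^\top+N$, where $N\succeq0$ and $\|N\|_2\le t/s\le\gamma\Delta$. The gap is therefore at least $\Delta$. As in (B.1), the last $q$ rows of the eigenvector equation show that the last $q$ coordinates of $U_kU_k^\top e_k$ equal
\[
(I+O(\gamma))\,\frac t{2s\zeta_0\sqrt q}\,\bar z .
\]
Also, $\E\|\bar z-\vartheta\|_2^2\le Cq(1/(mt)+\sigma^6)\le C\gamma^2\sigma^2q$. Thus a protocol with error $\gamma x/(s\Delta)$ yields an estimate of $\vartheta/\sigma$ that is within $C\gamma\sqrt q$ with probability at least $1/2$.

\paragraph{Second step: Information in the transcript.}
Fix $\vartheta$, and let $T$ be the transcript. Its score with respect to $\vartheta$ is $\sum_iw_i(T)$, where $w_i(T)=\E[\sum_j(z_{ij}-\mu)\mid T]$. The machines' data are independent, both unconditionally and given $T$. So $\E\langle w_i,w_{i'}\rangle=0$ for $i\ne i'$.

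Put $b^2=\E\|w_i\|_2^2=\sum_j\E\langle w_i(T),z_{ij}-\mu\rangle$. Let $T^*$ be the transcript when $z_{ij}$ is replaced by an independent copy. Then $\langle w_i(T^*),z_{ij}-\mu\rangle$ has mean zero and second moment at most $b^2$. All these inner products are bounded in absolute value by $4tq$. Applying DP to their positive and negative parts gives
\[
b^2\le t(2\varepsilon b+8tq\delta)\le2t\varepsilon b+8t^2\varepsilon^2,
\]
so $b\le4t\varepsilon$. The score therefore has second moment at most $16mt^2\varepsilon^2$.

Apply Lemma \ref{lem:aux}(v) to the posterior of $\vartheta$, and average over $T$. The mutual information between $\vartheta$ and $T$ is then at most $8\sigma^2mt^2\varepsilon^2\le8q$, so $\Ent(\vartheta/\sigma\mid T)\ge-8q$. For small $\gamma$, Lemma \ref{lem:fano} rules out the estimate from the first step. Hence the error exceeds $\gamma x/(s\Delta)$, which has the stated order. \hfill$\blacksquare$

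\subsection*{C. Technical lemmas}

\begin{lem}[Entropy of a product]\label{lem:product}
Let $q$ be even, $K\ge1$, and $T$ a random variable with finitely many values. Let $G\in\R^{p\times q}$ and $x\in\R^q$ be independent given $T$, with
\[
\E\|G\|_F^2\le pq,\quad\E\|x\|_2^2\le q,\quad\Ent(G\mid T)\ge-Kpq,\quad\Ent(x\mid T)\ge-Kq .
\]
Then $\Ent(Gx/\sqrt q\mid x,T)\ge-CKp$.
\end{lem}

\begin{proof}
We use the following observation twice. Suppose $y\in\R^N$ has $\E\|y\|_2^2\le N$ and $\Ent(y\mid\mathcal T)\ge-KN$. Let $y'$ be half of its coordinates in an orthonormal basis determined by $\mathcal T$. The other half has entropy at most $N$ by Lemma \ref{lem:aux}(iv), so
\[
\Ent(y'\mid\mathcal T)\ge-(K+1)N.\tag{C.1}
\]

Let $l=q/2$. Given $T$, draw independent copies $x_1,\dots,x_l$ of $x$, independently of $G$. Let $X=[x_1,\dots,x_l]/\sqrt q$, which has full rank almost surely. Write $X=QB$, where $Q$ has orthonormal columns and $B$ is upper triangular with positive diagonal. Subadditivity and a change of variables give
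\[
l\,\Ent(Gx/\sqrt q\mid x,T)\ge\Ent(GX\mid X,T)=\Ent(GQ\mid X,T)+p\sum_{j\le l}\E\log B_{jj}.
\]
By (C.1), $\Ent(GQ\mid X,T)\ge-(K+1)pq$. It remains to show that $\E\log B_{jj}\ge-CK$.

Choose $l$ orthonormal vectors that are orthogonal to $x_1,\dots,x_{j-1}$ and determined by them. Let $v\in\R^l$ be the coordinates of $x_j$ along these vectors. Then $B_{jj}\ge\|v\|_2/\sqrt q$ and $\E\|v\|_2^2\le q$. By (C.1), $\Ent(v)\ge-(K+1)q$.

Consider the density on $\R^l$ proportional to $\|v\|_2^{-l/2}\exp(-\|v\|_2^2/2)$. Its normalizing constant is
\[
(2\pi)^{l/2}\,2^{-l/4}\,\Gamma(l/4)/\Gamma(l/2)\le C^ll^{-l/4}.
\]
The relative entropy of $v$ with respect to this density is nonnegative, so
\[
\Ent(v)\le\frac l2\,\E\log\big(\|v\|_2/\sqrt l\big)+Cl .
\]
Comparing the two bounds on $\Ent(v)$ finishes the proof.
\end{proof}

\begin{lem}[A Fano-type bound]\label{lem:fano}
Let $z\in\R^N$ satisfy $\E\|z\|_2^2\le N$ and $\Ent(z\mid\mathcal T)\ge-KN$. For every function $\hat z$ of $\mathcal T$ and every $\rho\in(0,1)$,
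\[
\mathbb P\big(\|\hat z-z\|_2\le\rho\sqrt N\big)\le\frac{K+3}{\log(1/\rho)}.
\]
\end{lem}

\begin{proof}
Let $p$ be the probability of this event. Conditioning on its indicator lowers the entropy by at most $\log2$. Apply the maximum entropy bound to $z-\hat z$ on the event and to $z$ off it. This gives
\[
-KN\le\log2+\frac{pN}2\log(2\pi{\rm e}\rho^2)+\frac{(1-p)N}2\log\frac{2\pi{\rm e}}{1-p}\le3N+pN\log\rho.\qedhere
\]
\end{proof}

\subsection*{D. Auxiliary lemmas}

\begin{lem}\label{lem:aux}
The following facts are standard.
\begin{itemize}
\item[(i)] If $G=\Nor(0,1)^{q\times p}$ and $M$ is fixed, then $\E\|MG\|_2\le\|M\|_F+\sqrt p\|M\|_2$ and $\E\|G\|_2^2\le C(p+q)$ (Halko et al., 2011, Section 10).
\item[(ii)] (Davis--Kahan.) If $A$ has gap $\Delta$ after its $k$-th eigenvalue, $A'$ is symmetric, and $\|A'-A\|_2\le f<\Delta/2$, then their top-$k$ eigenspaces are at distance at most $f/(\Delta-f)$.
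\item[(iii)] (Schur--Horn.) Every $B\succeq0$ of rank at most $s$ equals $M^\top M/s$ for some $M$ with $s$ rows, each of squared norm $\tr B$.
\item[(iv)] (Maximum entropy and the entropy power inequality.) If $y\in\R^N$, then $\Ent(y)\le\frac N2\log(2\pi{\rm e}\,\E\|y\|_2^2/N)$. If $y_1,\dots,y_g$ are independent with finite entropies and second moments, then $\Ent(g^{-1/2}\sum_iy_i)\ge\frac1g\sum_i\Ent(y_i)$.
\item[(v)] (Gaussian log-Sobolev inequality.) If a probability law $\mathbb Q$ has smooth positive density $\varphi$ with respect to $\Nor(0,\sigma^2I)$, then $\E_{\mathbb Q}\log\varphi\le\frac{\sigma^2}2\E_{\mathbb Q}\|\nabla\log\varphi\|_2^2$.
\end{itemize}
\end{lem}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Agui\'e, Even and Massouli\'e (2026). Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682.
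\item Aras, Lee, Pananjady and Courtade (2019). A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. \emph{ISIT}.
\item Arjevani and Shamir (2015). Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}.
\item Asi, Feldman, Nelson, Nguyen and Talwar (2023). Fast optimal locally private mean estimation via random projections. arXiv:2306.04444.
\item Blocki, Blum, Datta and Sheffet (2012). The Johnson--Lindenstrauss transform itself preserves differential privacy. \emph{FOCS}.
\item Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm.\ Math.\ Phys.}
\item Boutsidis, Woodruff and Zhong (2016). Optimal principal component analysis in distributed and streaming models. \emph{STOC}.
\item Cai, Chakraborty and Vuursteen (2024). Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint.
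\item Charisopoulos, Benson and Damle (2021). Communication-efficient distributed eigenspace estimation. \emph{SIAM J.\ Math.\ Data Sci.}
\item Davidson (1975). The iterative calculation of a few of the lowest eigenvalues and corresponding eigenvectors of large real-symmetric matrices. \emph{J.\ Comput.\ Phys.}
\item Dwork, Talwar, Thakurta and Zhang (2014). Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. \emph{STOC}.
\item Fan, Wang, Wang and Zhu (2019). Distributed estimation of principal eigenspaces. \emph{Ann.\ Statist.}
\item Garber, Shamir and Srebro (2017). Communication-efficient algorithms for distributed stochastic principal component analysis. \emph{ICML}.
\item Guo, Li, Chang, Wang and Zhang (2021). FedPower: privacy-preserving distributed eigenspace estimation. arXiv:2103.00704.
\item Halko, Martinsson and Tropp (2011). Finding structure with randomness. \emph{SIAM Review}.
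\item Hardt and Price (2014). The noisy power method: a meta algorithm with applications. \emph{NeurIPS}.
\item Huang, Lin, Zhang and Zhang (2021). Communication-efficient distributed covariance sketch, with application to distributed PCA. \emph{JMLR} 22(80).
\item Koskela, Kulkarni and Raninen (2026). Federated differentially private optimization via low-rank preconditioning. arXiv:2610.31069.
\item Langberg, Li, Mani Jayaraman and Rudra (2019). Topology dependent bounds for FAQs. \emph{PODS}; arXiv:2003.05575.
\item Li, Cai, Xia and Zhang (2024). Federated PCA and estimation for spiked covariance matrices: optimal rates and efficient algorithm. arXiv:2411.15660.
\item Mironov (2017). R\'enyi differential privacy. \emph{CSF}.
\item Musco and Musco (2015). Randomized block Krylov methods for stronger and faster approximate singular value decomposition. \emph{NeurIPS}.
\item Nicolas et al.\ (2024). Differentially private and decentralized randomized power method. Preprint.
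\item Nisan and Wigderson (1993). Rounds in communication complexity revisited. \emph{SIAM J.\ Comput.}
\item Sheffet (2019). Old techniques in differentially private linear regression. \emph{ALT}.
\item Shepard, Wagner, Tilson and Minkoff (2001). The subspace projected approximate matrix (SPAM) modification of the Davidson method. \emph{J.\ Comput.\ Phys.}
\end{list}}

\end{document}
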